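# STRATIFY, THEN SATURATE: A QUARTER-POWER LAW FOR ONE FIXED-WEIGHT NOISE COORDINATE IN EXACT DIFFUSION SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of generated designs is more useful when it covers more distinct categories. EMPS, the exploration component of S³-Scaffold, projects the denoising noise on a direction read from the current geometry, sums the projections with fixed weights, and stratifies the sum. This is known never to reduce expected coverage. Two questions remain: how large can the gain be, and does the dependence on geometry matter? We answer both for the exact continuous-time diffusion sampler of any boundedly supported law on $\mathbb R^n$, with a fixed window and a fixed smooth positive weight profile. For every causal direction rule, $M$ stratified samples cover at most $O(n^{1/4}\log M)$ more categories in expectation than $M$ independent samples. Directions chosen in advance gain only $O(\log M)$. Conversely, we construct a data law and a geometry-dependent direction that gain $\Omega(\min\{M,n^{1/4-o(1)}\})$ on suitable categories. The exponent $1/4$ is therefore sharp. The upper bound comes from a speed limit on posterior martingales, and the construction nearly attains that limit with recursively nested wiretap codes.

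## 1 INTRODUCTION

Protein design pipelines screen a finite batch, so repeated structures waste candidates. S³-Scaffold (Anonymous, 2027) addresses this with Exploration via Marginal-Preserving Stratification (EMPS). EMPS stratifies the scaffold layout and a process coordinate
$$S=\sum_t w_t\,v_t^\top\epsilon_t .$$
Here $\epsilon_t$ is the denoising noise, the weights $w_t$ are equal, and the unit vector $v_t$ depends on the current clean prediction. Because $v_t$ is chosen before $\epsilon_t$ is drawn, $S$ is exactly Gaussian.

Theorem 2 of that paper shows that stratification cannot lower expected coverage. Its Appendix E.10 observes that the gain depends on how much the final output retains about the stratum, and leaves that amount open. Two issues determine how far the guarantee can be strengthened. **Retention**: the sampler keeps injecting noise after the window, which may erase the fine digits of $S$. **Adaptation**: a causal direction can follow whichever decision the sampler is currently making, which may protect those digits.

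We resolve both for exact diffusion samplers of bounded data, with the window and a smooth positive weight profile held fixed. Our contributions are threefold:

- **A ceiling for all direction rules.** In dimension $n$, the process coordinate adds $O(n^{1/4}\log M)$ expected categories. This becomes $O(\log M)$ if the directions are chosen in advance or the data law is log-concave.
- **A matching construction.** For a suitable law and direction, the output determines $S$ to root-mean-square accuracy $n^{-1/4+o(1)}$. A stratified batch of size up to $n^{1/4-o(1)}$ then contains almost only distinct categories.
- **A separation.** On that law, geometry-dependent directions gain polynomially many categories, while every preselected direction gains logarithmically many.

## 2 RELATED WORK

**Stratification and coverage.** Glasserman et al. (1999) stratify linear functionals of Gaussian noise. Anonymous (2027) uses a causal direction and bounds the gain from below in terms of unknown per-stratum probabilities. The ceilings we know for marginal-preserving couplings are union bounds (Li et al., 2026; Helcig & Jaggi, 2026), which allow a gain linear in $M$. Han & Niles-Weed (2024) compare a shuffled stratified batch with an independent one, given the $\chi^2$-information between stratum and output. We determine how large that information can be for a causal diffusion coordinate. We know of no earlier bound of this kind.

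**Posterior dynamics.** We describe diffusion sampling by stochastic localization (Eldan, 2013; Montanari, 2023). Lemma 1 is related to derivative formulas for estimation error in Gaussian noise (Guo et al., 2011). It is also a Gaussian analogue of the $n^{-1/2}$ bound on threshold widths (Chayes et al., 1986). Controlling a characteristic function through the last stretch of a diffusion is an idea found in Fournier & Printems (2010).

**Sharp thresholds by recursion.** Each level of our construction uses a random wiretap code (Wyner, 1975), analyzed by the standard soft-covering argument (Han & Verdú, 1993). Recursion with large blocks is known to approach square-root threshold widths for recursive majority (Mossel & O'Donnell, 2003) and polar codes (Guruswami et al., 2020). We borrow this idea. What we add is control of the posterior's instantaneous speed, which lets a fixed-weight coordinate track it.

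## 3 METHOD

### 3.1 EXACT DIFFUSION AND THE PROCESS COORDINATE

Let $X$ have a boundedly supported law on $\mathbb R^n$, and let $B$ be an independent Brownian motion. Set
$$Y_t=tX+B_t,\qquad m_t=\mathbb E[X\mid Y_t].$$
Then $dY_t=m_t\,dt+d\widehat W_t$, where $\widehat W$ is a Brownian motion in the filtration of $Y$. Up to changes of time and scale, this is the reverse diffusion SDE with an exact denoiser (Montanari, 2023). Its clean prediction is $m_t$, and its output is $X=\lim_{t\to\infty} Y_t/t$.

We use the log signal-to-noise ratio $s=\log t$ as time, with standardized noise $dW_s=t^{-1/2}d\widehat W_t$. Rescaling $X$ shifts $s$, so we take the window to be $[0,T]$.

Fix $T$ and a $C^2$ function $w:[0,T]\to(0,\infty)$ with $\int_0^T w^2=1$. Equal weights per step give such a profile whenever the schedule has a smooth positive density of steps in $s$. A *direction rule* is a unit-vector process $v_s$ that is predictable from the sampler's history. Its process coordinate is
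$$S=\int_0^T w(s)\,v_s\cdot dW_s\sim\mathcal N(0,1).$$
Throughout, $c,C>0$ and $n_0$ depend only on $T$ and $w$. They do not depend on the size of the support.

### 3.2 COVERAGE PROBLEM

A category map $\kappa$ assigns a label in $\{0,1,2,\dots\}$ to the output, possibly using independent evaluation randomness. Label $0$ means failure. Let $K$ count the distinct positive labels in a batch of size $M\ge2$.

Let $\mathcal C_1,\dots,\mathcal C_M$ be the Gaussian quantile intervals of probability $1/M$. The stratified batch contains one independent trajectory conditioned on each event $\{S\in\mathcal C_i\}$. Write $p_{ic}=\Pr(\kappa=c\mid S\in\mathcal C_i)$ and $p_c=\Pr(\kappa=c)$. The gain over independent sampling is
$$G=\mathbb EK_{\rm strat}-\mathbb EK_{\rm IID}=\sum_{c>0}\Big[(1-p_c)^M-\prod_i(1-p_{ic})\Big]\le M. \tag{1}$$

### 3.3 A CEILING ON THE GAIN

Suppose that at each time $s$ the direction lies in a deterministic subspace of dimension $r$, which may vary with $s$. The value $r=n$ imposes no restriction, and $r=1$ covers directions chosen in advance.

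Let $\beta\in[1,\infty]$ bound the operator norm of $t\operatorname{Cov}(X\mid Y_t)$ throughout the window. This matrix is the Jacobian of the denoiser with respect to $Y_t/t$. The value $\beta=\infty$ is always allowed, and log-concave laws have $\beta=1$ (Brascamp & Lieb, 1976).

**Theorem 1 (Coverage ceiling).** *In the setting of Sections 3.1 and 3.2, put $\rho=\min\{r^{1/4},\beta^{1/2}\}$. For every category map and every $M\ge2$,*
$$G\le C\rho\log(2+M/\rho).$$

Resolving $S$ to accuracy $\delta$ requires the output to reflect the last $\delta^2$ units of the window. A Gaussian identity shows that the posterior of a bounded function of the output needs time of order $n^{-1/2}$ to move appreciably. This suggests $\delta\gtrsim n^{-1/4}$. Appendix B gives the proof.

### 3.4 A CONSTRUCTION THAT REACHES THE CEILING

**Theorem 2 (Matching example).** *Fix $T$ and $w$ as in Section 3.1, let $n\ge n_0$, and put $\eta=n^{-1/4}\exp\big(C\sqrt{\log n\log\log n}\big)$. There are a boundedly supported law on $\mathbb R^n$ and a direction rule, depending only on the time and the current clean prediction, with the following properties.*

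*(a) Some function $\hat g$ satisfies $\|S-\hat g(X)\|_2\le\eta$.*

*(b) For every $M\ge2$, there is a partition of the outputs into $M$ equiprobable successful categories for which*
$$\mathbb EK_{\rm strat}\ge M\big(1-3(M\eta)^{2/3}\big),\qquad G\ge c\min\{M,1/\eta\}.$$

The building block is a *gate*: a data law with a hidden bit that the sampler decides during a prescribed interval of length $\tau$. Nested wiretap codes give gates of dimension close to $\tau^{-2}$ whose decisions are not concentrated in rare bursts (Appendix C). This matters because a fixed-weight coordinate accumulates variance steadily and cannot track bursts. We then tile the window with gates, using shorter ones near its ends (Appendix D).

### 3.5 THE SHARP EXPONENT

Let $G^*(n,M)$ be the supremum of $G$ over boundedly supported laws on $\mathbb R^n$, direction rules, and category maps. The two theorems and (1) give the following.

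**Corollary 3.** *For fixed $T$, $w$ and $\alpha>0$, as $n\to\infty$,*
$$G^*(n,\lceil n^\alpha\rceil)=n^{\min\{\alpha,1/4\}+o(1)} .$$

For $\alpha<1/4$, the example raises expected coverage from $(1-1/e+o(1))M$ to $(1-o(1))M$. Every preselected direction gains only $O(\log M)$ on the same example. For $\alpha>1/4$, no law or direction rule gains a constant fraction of the batch.

## 4 CONSEQUENCES FOR EMPS

### 4.1 ADDING THE LAYOUT AXIS

Suppose there are $A$ equiprobable layout strata, each receiving $M$ samples. Suppose also that, given the layout, the sampler satisfies the hypotheses of Theorem 1 with a common $\rho$. Then, before any rollout reweighting,
$$\mathbb EK_{\rm Joint}-\mathbb EK_{\text{Layout-only}}\le CA\rho\log(2+M/\rho). \tag{2}$$
This is an upper bound on the difference that Anonymous (2027) proves nonnegative. Appendix B.3 gives the reduction.

### 4.2 THE LIMIT BELONGS TO THE COORDINATE

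The sampler's state at the end of the window can be far more useful than any such $S$. Let $X$ be uniform on $\{\pm1\}^n$, with its values as categories, and stratify by the sign pattern of $Y_{e^T}$. Thus $M=2^n$.

Each sign has a fixed correlation $\varrho>0$ with its coordinate of $X$, so $\sum_{i,c}p_{ic}^2=(1+\varrho^2)^n$. By inequality (14) below, the gain is exponential in $n$. At the same batch size, Theorem 1 allows a process coordinate only $O(n^{5/4})$.

## 5 DISCUSSION

Letting the direction depend on geometry can help polynomially, but only when the denoiser has a large Jacobian. Even then, strata beyond about $n^{1/4}$ raise the ceiling only logarithmically.

The results concern an exact sampler. RFdiffusion is learned, runs in discrete time, and also diffuses rotations, so the theorems do not bound its reported scores. We have not optimized constants for ten process strata. The example is synthetic, its direction differs from the radial rule in EMPS, and we do not claim that this direction is cheap to compute. We do not treat history-dependent weights, or weight profiles that vary with $n$.

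## 6 CONCLUSION

For exact diffusion sampling of bounded data with a fixed smooth positive weight profile, one causal noise coordinate can add $\min\{M,n^{1/4}\}$ categories and no more, up to a factor $n^{o(1)}\log M$.

---

**Appendix guide.** Appendix A proves the identity used by both theorems. Appendix B proves Theorem 1 and inequality (2). Appendix C constructs gates, and Appendix D assembles them to prove Theorem 2.

## A POSTERIOR MARTINGALES

A *label* is a bounded complex random variable $g$ such that $(g,X)$ is independent of $B$. At time $s$, the normalized observation is
$$y=e^{-s/2}Y_{e^s}=e^{s/2}X+Z,\qquad Z\sim\mathcal N(0,I_n).$$
It is sufficient for the history. Define
$$u_s=\mathbb E[g\mid y],\qquad D_s=\operatorname{Cov}(g,e^{s/2}X\mid y).$$
Differentiating Bayes' formula gives $D_s=\nabla_yu_s$. The filtering equation (Fujisaki et al., 1972) states that
$$du_s=D_s\cdot dW_s . \tag{3}$$

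**Lemma 1 (Speed identity).** *Let $\tilde g=g-u_s$, and let $P$ be a deterministic orthogonal projection of rank $r$. Then*
$$\mathbb E|PD_s|^2=\tfrac12\,\mathbb E\big[|\tilde g|^2(|PZ|^2-r)\big].$$

**Proof.** Since $Z=y-e^{s/2}X$ and $\mathbb E[\tilde g\mid y]=0$,
$$D_s=-\mathbb E[\tilde gZ\mid y]. \tag{4}$$
For fixed $(g,X)$, the function $Z\mapsto|\tilde g|^2$ is bounded and has bounded gradient $-2\operatorname{Re}(\overline{\tilde g}D_s)$. Gaussian integration by parts and (4) give
$$\mathbb E\big[|\tilde g|^2(|PZ|^2-r)\big]=-2\operatorname{Re}\mathbb E\big[\overline{\tilde g}\,PZ\cdot D_s\big]=2\,\mathbb E|PD_s|^2.\qquad\square$$

If $g\in\{\pm1\}$, then $\mathbb E\tilde g^4\le4\mathbb E\tilde g^2\le4$. Since $\operatorname{Var}|Z|^2=2n$, Cauchy–Schwarz yields
$$\mathbb E|D_s|^2\le\sqrt{2n}. \tag{5}$$

## B THE COVERAGE CEILING

### B.1 THE CONDITIONAL DENSITY OF THE COORDINATE

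Let $\gamma$ be the standard normal density.

**Lemma 2.** *Given $X$, the coordinate $S$ almost surely has a density $f_X$. For every $R\ge0$,*
$$\mathbb E\int_{-R}^R\frac{f_X(x)^2}{\gamma(x)}\,dx\le C\rho(1+R^2).$$

**Proof.** For $z=a+i\xi$ with $\xi\ne0$, set
$$F=e^{zS-a^2},\qquad g=\overline{\mathbb E[F\mid X]},\qquad \psi=\mathbb E|g|^2=\mathbb E[gF].$$
Given $X$, the variable $S$ is a standard normal integral against $B$ plus a bounded drift term. Hence $g$ is bounded and is a label. Also $\psi\le\|F\|_2^2=1$ and $\|g\|_4\le\|F\|_4=e^{a^2}$.

*Step 1: the speed of $g$ along the direction.* We claim that
$$\|v_s\cdot D_s\|_2\le C\rho(1+|a|)\,\psi^{1/4}. \tag{6}$$
Take $q=4+a^2$ and $p=q/(q-1)$. Interpolation gives
$$\|\tilde g\|_{2p}\le2\|g\|_{2p}\le2\|g\|_2^{1-2/q}\|g\|_4^{2/q}\le2e^2\psi^{1/4}.$$
Let $P$ project on the subspace containing $v_s$. The standard chi-square moment bound is $\big\||PZ|^2-r\big\|_q\le Cq\sqrt r$. Lemma 1 and Hölder's inequality now give (6) with $r^{1/4}$ in place of $\rho$.

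If $\beta<\infty$, conditional Cauchy–Schwarz gives $|v_s\cdot D_s|^2\le\beta\,\mathbb E[|\tilde g|^2\mid y]$. Thus $\|v_s\cdot D_s\|_2\le\beta^{1/2}\psi^{1/2}\le\beta^{1/2}\psi^{1/4}$, which completes (6).

*Step 2: Fourier decay.* Let $V(s)=\int_s^Tw^2$, and let $S_s$ be the integral defining $S$, stopped at $s$. The martingale
$$N_s=\exp\big(zS_s+z^2V(s)/2-a^2\big)$$
satisfies
$$N_T=F,\qquad dN_s=zwN_s\,v_s\cdot dW_s,\qquad \mathbb E|N_s|^2=e^{-|z|^2V(s)}.$$
Moreover, $N_0=\mathbb EF$ and $\mathbb Eu_0=\overline{\mathbb EF}$. Applying (3) and the Itô isometry to $\psi=\mathbb E[u_TN_T]$ gives
$$\psi\le e^{-|z|^2}+|z|\int_0^Tw\,e^{-|z|^2V/2}\,\|v_s\cdot D_s\|_2\,ds.$$
Because $V'=-w^2$, we have $\int_0^Twe^{-|z|^2V/2}ds\le2/(|z|^2\min w)$. Put $\rho_a=\rho(1+|a|)$. By (6),
$$\psi\le e^{-\xi^2}+C\rho_a\psi^{1/4}/|\xi|.$$
One of the two terms on the right is at least $\psi/2$. Therefore
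$$\psi\le\min\big\{1,\;2e^{-\xi^2}+C(\rho_a/|\xi|)^{4/3}\big\},\qquad\text{so}\qquad\int_{\mathbb R}\psi\,d\xi\le C\rho_a.$$

*Step 3: localization.* By Plancherel's theorem, $f_X$ exists and
$$\mathbb E\int f_X(x)^2e^{2ax-2a^2}dx\le C\rho_a.$$
Take $a=j/2$ for an integer $j$. On $|x-j|\le1/2$, the exponent is at least $x^2/2-1/8$. This interval therefore contributes at most $C\rho(1+|j|)$ to the integral in the lemma. Sum over $|j|\le R+1$. $\square$

### B.2 PROOF OF THEOREM 1

Fix a category with $\lambda=Mp_c=\sum_ip_{ic}>0$. Telescoping the product and using $e^x\ge1+x$ gives
$$(1-p_c)^M-\prod_i(1-p_{ic})\le\prod_ie^{-p_{ic}}-\prod_i(1-p_{ic})\le e^{-\lambda}\sum_i\big[1-(1-p_{ic})e^{p_{ic}}\big]\le\frac1\lambda\sum_ip_{ic}^2 .$$
Let $\pi_i=\Pr(S\in\mathcal C_i\mid X)$. Then $p_{ic}=M\,\mathbb E[\mathbf 1_{\kappa=c}\pi_i]$, so Cauchy–Schwarz gives $p_{ic}^2\le M^2p_c\,\mathbb E[\mathbf 1_{\kappa=c}\pi_i^2]$. Summing over categories,
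$$G\le\sum_iM\,\mathbb E\pi_i^2. \tag{7}$$

Each summand is at most $M\mathbb E\pi_i=1$. By Cauchy–Schwarz, it is also at most $\mathbb E\int_{\mathcal C_i}f_X^2/\gamma$.

Use the first bound for the $\lceil\rho\rceil$ outermost strata on each side. If any strata remain, the Gaussian tail bound places them in $[-R,R]$ with $R^2=2\log(M/\rho)$. Apply the second bound and Lemma 2 to these. $\square$

### B.3 LAYOUTS

Within one layout stratum, apply (7) with $\pi_i=\Pr(S\in\mathcal C_i\mid Q,X)$, where $Q$ is the layout. Bound its right side conditionally on $Q$ and average. The gain of that stratum's batch thus obeys Theorem 1.

For a fixed category, let $x_a$ and $x'_a$ be its omission probabilities in layout stratum $a$, without and with process stratification. AM–GM gives $0\le x'_a\le x_a\le1$. Hence $\prod_ax_a-\prod_ax'_a\le\sum_a(x_a-x'_a)$. Summing over categories proves (2). $\square$

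## C GATES

A *gate* is a pair $(b,X)$, where $b$ is a uniform sign and $X$ is a bounded random vector. Apply Appendix A to the label $b$, and put $h(s)=\mathbb Eu_s^2$. Then
$$h'(s)=\mathbb E|D_s|^2,\qquad 1-h(s)=\mathbb E(b-u_s)^2.$$
An interval $[s_0,s_1]$ is an *$\varepsilon$-window* if $h(s_0)\le\varepsilon$ and $h(s_1)\ge1-\varepsilon$. The gate's *speed* is $\sup_s(\mathbb E|D_s|^4)^{1/2}$. Rescaling $X$ translates the window and preserves the speed.

### C.1 ONE LEVEL OF CODING

**Lemma 3.** *Let $0<\varepsilon\le1/15$, let $J\ge2$ be an integer, and put $k=\lceil3200J^2\log(1/\varepsilon)\rceil$. Suppose a gate has dimension $n$, speed $R$, and an $\varepsilon$-window of length $\tau$. Then there is a gate of dimension $kn$ with an $\varepsilon$-window of length $\tau/J$ and speed at most $3k\sqrt n+2\sqrt k\,R$.*

**Proof.** *The channel.* Given an input sign $x$, flip it with probability $1/4$ to obtain $b$. Draw $X$ from the gate's law given $b$, and observe $y$ at time $s$. Relative to the gate's own law of $y$, the output density is
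$$1+xu_s(y)/2\in[1/2,3/2]. \tag{8}$$
For a uniform input, let $I(s)=\mathbb E\log(1+xu_s/2)$ be the mutual information. For $|\theta|\le1$,
$$\theta^2/2\le\tfrac12\sum_\pm(1\pm\theta)\log(1\pm\theta)\le\theta^2,$$
so $h/8\le I\le h/4$. Across the window, $I$ therefore increases by at least $(1-\varepsilon)/8-\varepsilon/4\ge1/10$.

Cut the window into $J$ equal pieces. On some piece $[s_0,s_1]$,
$$kI(s_1)-kI(s_0)\ge4\Delta,\qquad \Delta=\frac{k}{40J}.$$

*The code.* Draw two lists, indexed by $\pm1$, each with $H=\lceil e^{kI(s_0)+2\Delta}\rceil$ independent uniform words in $\{\pm1\}^k$. The new gate chooses a uniform sign $b^*$ and a uniform word $\mathbf x$ from list $b^*$. It passes the $k$ letters independently through the procedure above and concatenates the resulting vectors. Stars denote quantities of this new gate.

Let $\mathcal L_s(\mathbf x,\mathbf y)=\prod_i(1+x_iu_s(y_i)/2)$. For a uniform word and its own observation, $\log\mathcal L_s$ is a sum of $k$ independent terms with range $\log3$. By Hoeffding's inequality, each one-sided deviation by $\Delta$ from $kI(s)$ has probability at most
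$$\zeta=e^{-\Delta^2/k}\le\varepsilon^2 .$$

*The bit is known at $s_1$.* Guess $+1$ exactly when some word in the positive list has $\mathcal L_{s_1}\ge e^{kI(s_1)-\Delta}$. An independent word has $\mathbb E\mathcal L_{s_1}=1$. By Markov's inequality, the error probability averaged over the lists is at most
$$\zeta+He^{-kI(s_1)+\Delta}\le\zeta+2e^{-\Delta}.$$
The optimal squared error $1-h^*(s_1)$ is at most four times the error probability.

*The bit is hidden at $s_0$.* Relative to the product of the original laws of $y$, the observation given $b^*=\pm1$ has density $f_\pm$, the average of $\mathcal L_{s_0}$ over that list. Split each term according to whether it exceeds $e^{kI(s_0)+\Delta}$. The large part has mean at most $\zeta$. The small part has second moment at most $e^{kI(s_0)+\Delta}$. Independence of the words gives
$$\mathbb E_{\rm lists}\|f_\pm-1\|_1\le2\zeta+\big(e^{kI(s_0)+\Delta}/H\big)^{1/2}\le2\zeta+e^{-\Delta/2}.$$
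Also $h^*(s_0)\le\mathbb E|u^*_{s_0}|=\frac12\|f_+-f_-\|_1$.

Since $\Delta\le k/2$, we have $e^{-\Delta/2}\le\zeta$. The average over lists of $h^*(s_0)+1-h^*(s_1)$ is thus at most $15\zeta\le\varepsilon$. Fix lists that meet this bound.

*The speed.* At any time $s$, write $u_i=u_s(y_i)$. Then
$$u^*_s=\frac{\sum b^*\prod_i(1+x_iu_i/2)}{\sum\prod_i(1+x_iu_i/2)},$$
with both sums over the $2H$ labeled words. The derivative in $u_i$ is the posterior covariance of $b^*$ and $x_i/(2+x_iu_i)$. Both variables lie in $[-1,1]$, so the derivative has absolute value at most one. The $u_i$ depend on disjoint blocks of coordinates, and hence
$$|D^*_s|^2\le\sum_i|D_s(y_i)|^2 .$$
Given the word, these summands are independent, with laws controlled by (8). Using (5),
$$\mathbb E|D^*_s|^4\le\big(\tfrac32k\sqrt{2n}\big)^2+\tfrac32kR^2 .$$
Taking square roots finishes the proof. $\square$

### C.2 ITERATION

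**Lemma 4.** *Let $\delta$ be sufficiently small. Put $\ell=\log(1/\delta)$ and $\Lambda=\exp(C\sqrt{\ell\log\ell})$. For every $\tau\in[\delta^3,1]$, there is a gate with dimension at most $\Lambda/\tau^2$, speed at most $\Lambda/\tau$, and a $\delta^2$-window $\mathcal I\subset[-\tau,\tau]$ of length $\tau$ such that*
$$\int_{\mathcal I}s\,h'(s)\,ds=0. \tag{9}$$

**Proof.** Put $\varepsilon=\delta^2$ and start from the one-dimensional gate $X=\varepsilon b$. Since $u_0=\tanh(\varepsilon y)$, we have $h(0)\le\varepsilon^2(1+\varepsilon^2)\le\varepsilon$. At $\tau_0=3\log(1/\varepsilon)$, the estimator $\sqrt\varepsilon\,y$ has mean squared error $\varepsilon$. Hence $[0,\tau_0]$ is an $\varepsilon$-window. By (4), $|D_s|^2\le\mathbb E[Z^2\mid y]$, so the speed is at most $\sqrt3$.

Apply Lemma 3 repeatedly with $J=\lceil e^{\sqrt{\ell\log\ell}}\rceil$. After $j$ levels the dimension is $k^j$ and the window has length $\tau_0J^{-j}$. Write the speed as $R_jk^{j/2}$. Then $R_{j+1}\le3\sqrt k+2R_j$, so $R_j\le5\cdot2^j\sqrt k$.

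Stop at the first level $L$ with $\tau_0J^{-L}\le\tau$. Then $L\le C\sqrt{\ell/\log\ell}$ and $J^L\le J\tau_0/\tau$. Since $k\le C\ell J^2$,
$$k^L\le(C\ell)^L(J\tau_0/\tau)^2 .$$
This gives both the dimension and speed bounds.

Extend the window to length $\tau$, which is allowed because $h$ is nondecreasing. Finally, translate it so that the barycenter of $h'$ on it is zero. $\square$

## D THE MATCHING EXAMPLE

### D.1 DECOMPOSING THE WEIGHTS

Take $\delta$ small, with $\ell$ and $\Lambda$ as in Lemma 4. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\lambda(s)=s(T-s)/T^2$. For dyadic $d\in[\delta^2,1]$, define
$$f_d=w^2\big[\chi(\lambda/d)-\chi(\lambda/(2d))\big],$$
extended by zero outside $[0,T]$. Discard those that vanish identically. There remain $O(\ell)$ functions, with these properties:

- $0\le f_d\le C$ and $|f_d''|\le C/d^2$.
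- The support of $f_d$ lies in $[0,T]$, at distance between $Td$ and $8Td$ from $\{0,T\}$.
- The sum telescopes. It is at most $w^2$, and equals $w^2$ except within $C\delta^2$ of the endpoints.

At scale $d$, use the gate of Lemma 4 with
$$\tau_d=\min\{1,T\}\,d^{3/4}\delta^{1/2}\le\min\{1,T\}\,d .$$
Call its window $\mathcal I_d$ and its variance function $h_d$. Take
$$N_d=\big\lceil\Lambda^2d^2/(\tau_d\delta^2)\big\rceil$$
independent copies. Translate copy $j$ in time by an independent amount $\sigma_j$ with density $f_d/\|f_d\|_1$, and give it the coefficient $a_j=(\|f_d\|_1/N_d)^{1/2}$. Every translated window lies in $[0,T]$, and $\sum_ja_j^2\le1$.

For each choice of the translations, let $X$ concatenate all copies at all scales, and let $g=\sum_ja_jb_j$. The dimension is at most
$$\sum_d\frac{N_d\Lambda}{\tau_d^2}\le C\Lambda^3\sum_dd^{-1/4}\delta^{-7/2}\le C\Lambda^3\delta^{-4}. \tag{10}$$

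### D.2 PROOF OF THEOREM 2(a)

By independence, the label $g$ has $D_s=(a_jD^j_s)_j$. Choose $v_s=D_s/|D_s|$, with a fixed unit vector when $D_s=0$.

This direction is a function of $s$ and the clean prediction. Indeed, the posteriors at time $s$ are exponential tilts of one measure. Two such tilts with equal means have zero symmetrized Kullback–Leibler divergence, so they coincide.

By (3) and orthogonality,
$$\mathbb E(g-S)^2=\mathbb Eu_0^2+\mathbb E(g-u_T)^2+\mathbb E\int_0^T(|D_s|-w)^2ds. \tag{11}$$
The gates are independent, their labels are centered, and their windows lie in $[0,T]$. Each of the first two terms is therefore at most $\delta^2$.

From now on, expectations also average over the translations. Write
$$|D_s|^2=\sum_ja_j^2|D^j_s|^2=A_s+A'_s,$$
where $A_s$ collects the copies whose translated window contains $s$. Each $h_d'$ has mass at most $2\delta^2$ outside its window, so $\mathbb E\int A'_s\,ds\le2\delta^2$. Furthermore,
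$$(|D_s|-w)^2\le2A'_s+2(\sqrt{A_s}-w)^2\le2A'_s+C(A_s-w^2)^2 .$$
It remains to bound the bias and variance of $A_s$.

*Bias.* We have
$$\mathbb EA_s=\sum_d\int_{\mathcal I_d}f_d(s-x)\,h_d'(x)\,dx.$$
Expand $f_d$ around $s$. By (9), the linear term vanishes. The summand at scale $d$ is thus $\theta_df_d(s)+O(\tau_d^2/d^2)$, with $\theta_d\in[1-2\delta^2,1]$. The error is supported on a set of measure at most $Cd$, so its $L^2$ norm is at most $C\tau_d^2d^{-3/2}\le C\delta$. Summing over scales and including the endpoint strips,
$$\int_0^T(\mathbb EA_s-w^2)^2ds\le C\ell^2\delta^2. \tag{12}$$

*Variance.* The copies, together with their translations, are independent. Each contributes to $A_s$ for a time $\tau_d$ and has speed at most $\Lambda/\tau_d$. Therefore
$$\int_0^T\operatorname{Var}(A_s)\,ds\le\sum_d\frac{\|f_d\|_1^2}{N_d}\,\tau_d\,\frac{\Lambda^2}{\tau_d^2}\le C\ell\delta^2. \tag{13}$$

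By (11)–(13), some deterministic choice of translations has $\|g-S\|_2\le C\ell\delta$. Fix it, and put $\hat g(X)=\mathbb E[g\mid X]$. The coordinate $S$ is a function of $(X,B)$, and $\mathbb E[g\mid X,B]=\hat g(X)$. Jensen's inequality gives $\|S-\hat g(X)\|_2\le C\ell\delta$.

Choose $\delta=n^{-1/4}\exp(C'\sqrt{\log n\log\log n})$ with $C'$ large enough that (10) is at most $n-1$. Append one independent uniform coordinate on $[0,1]$, and pad with zeros to dimension $n$. The direction ignores these extra coordinates. Enlarging the constant in $\eta$ absorbs the factor $C\ell$. $\square$

### D.3 PROOF OF THEOREM 2(b)

Let $\Phi$ be the normal distribution function, and put $U=\Phi(S)$ and $U'=\Phi(\hat g(X))$. Since $\Phi$ is $\frac12$-Lipschitz, $\|U-U'\|_2\le\eta/2$.

Let $\widehat U$ be the quantile rank of $U'$, with ties broken by the extra uniform coordinate. Then $\widehat U$ is a function of the output, is uniform, and is monotonically coupled with $U'$. The monotone coupling minimizes $L^2$ distance, so $\|U'-\widehat U\|_2\le\|U'-U\|_2$. Hence
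$$\|U-\widehat U\|_2\le\eta .$$

Divide $[0,1]$ into $M$ equal bins. The stratum is the bin of $U$, and we define the category to be the bin of $\widehat U$. The matrix $(p_{ic})$ is doubly stochastic.

*Nearly complete coverage.* Fix $x>0$. The two bins can differ only if $U$ is within $x/M$ of a bin boundary or $|U-\widehat U|>x/M$. This has probability at most $2x+(M\eta/x)^2$. Taking $x=(M\eta)^{2/3}$ gives
$$\mathbb EK_{\rm strat}\ge\sum_cp_{cc}\ge M\big(1-3(M\eta)^{2/3}\big).$$

*Gain at every batch size.* For any doubly stochastic $(p_{ic})$, put $V_c=\sum_i(p_{ic}-1/M)^2\le1$. As in equation 26 of Anonymous (2027), strong concavity of $\log(1-x)$ gives
$$\prod_i(1-p_{ic})\le(1-1/M)^Me^{-V_c/2}.$$
Since $(1-1/M)^M\ge1/4$ and $1-e^{-V_c/2}\ge V_c/3$,
$$G\ge\frac1{12}\Big(\sum_{i,c}p_{ic}^2-1\Big). \tag{14}$$

By Chebyshev's inequality, $|U-\widehat U|\le2\eta$ with probability at least $3/4$. The entries with $|i-c|\le2\eta M+1$ therefore sum to at least $3M/4$. There are at most $M(4\eta M+3)$ of them, so Cauchy–Schwarz yields
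$$\sum_{i,c}p_{ic}^2\ge\frac{9M}{16(4\eta M+3)}\ge\frac1{13}\min\{M,1/\eta\}.$$
For $M\ge26$ and large $n$, inequality (14) gives $G\ge\min\{M,1/\eta\}/312$. For $2\le M<26$ and large $n$, the coverage bound above and $\mathbb EK_{\rm IID}\le3M/4$ give $G\ge M/8$. $\square$
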